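# Sequential Peer Grading Nearly Attains the 1/k! Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordinal peer grading, each of $n$ students ranks $k$ papers of other students, and each paper is ranked $k$ times. With perfect graders, the mechanism of Lin and Lu (2018) misorders an expected $O(1/k)$ fraction of the pairs. We determine, up to a factor subexponential in $k$, how far this error can be reduced when each bundle may depend on all earlier answers. For every $n\ge 2k^2$, we construct a randomized mechanism that obeys the same grading constraints and has error at most $e^{O(\sqrt{k\log k})}/k!$. A standard counting argument shows that the error is at least $1/(10\,k!)$ once $n\ge12\,k!$. Our mechanism recovers the entire ranking with high probability for class sizes up to $k!\,e^{-O(\sqrt{k\log k})}$. The same construction sorts $n$ players with high probability using $(2+o(1))\log_2n$ noiseless games per player, and the constant 2 is optimal.

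**Keywords:** Ordinal peer grading; adaptive mechanisms; sorting; fragile complexity

## 1. Introduction

A large online course can have its students do the grading. In the *ordinal* form of this arrangement, every student receives a bundle of $k$ papers and puts them in order, and the $n$ partial rankings are combined into one. The workload is shared evenly: each paper goes to exactly $k$ graders, and nobody grades her own paper. The basic question is how accurate the final ranking can be.

Caragiannis et al. (2015) studied this question for *perfect* graders, whose answers agree with an unknown ground truth. They showed that Borda count on suitable bundles misorders an expected $O(1/k)$ fraction of the pairs. They also observed that placing every pair in a common bundle requires $k=\Omega(\sqrt n)$. Caragiannis et al. (2016) examined a wider family of aggregation rules in an infinite population. Lin and Lu (2018) obtained the $O(1/k)$ bound with a simpler analysis by handing out random bundles in $k$ rounds. None of these mechanisms uses earlier answers when forming a bundle, although the grading constraints permit this.

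There is an obvious limit to what adaptivity can achieve. A grader has only $k!$ possible answers, and a counting argument familiar from approximate sorting (Giesen et al., 2009) shows that the error in a large class is $\Omega(1/k!)$. To approach this limit, nearly every answer must be close to uniformly distributed, almost none of its information may be wasted, and no paper may be graded more often than the others.

The sorting methods we know of meet only some of these demands. Beigel and Gill (1990) sort with $O(n\log n/(k\log k))$ bundles, but do not limit how often one item is used. There is no such limit either in the work on few rounds of interaction by Braverman et al. (2016) and Gelles et al. (2024). Sorting networks do spread the work evenly. The version of the network of Ajtai et al. (1983) with $k$-input gates has depth $O(\log_kn)$ (Chvátal, 1992), so $k$ gradings per paper rank a class of size $k^{ck}$ for a small constant $c$.

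Our main result is that the counting limit is nearly attainable. With perfect graders and any $n\ge2k^2$, we achieve error $e^{O(\sqrt{k\log k})}/k!$ under the constraints of Lin and Lu. Thus, for $n\ge12\,k!$, the optimal error is
$$\left(\frac{e+o(1)}{k}\right)^k .$$
The largest class that can be ranked exactly is likewise $k!$, up to a factor $e^{O(\sqrt{k\log k})}$. These results are presented in Section 2. The mechanism is highly sequential and its constants are large, so its purpose is to locate the limit of the model.

The main step, described in Section 3, arranges papers in heaps and only grades together the roots of $k$ heaps of almost equal size. For $k=2$, linking equal heaps is the idea behind the hyperpairs of Schönhage et al. (1976) and the binomial queues of Vuillemin (1978). By the representation of exponential order statistics due to Rényi (1953), such a grading eventually improves the precision of its $k$ papers by factors $k,k-1,\dots,1$, whose product is $k!$. Some papers are unlucky and collect too many small factors. We rescue them by comparing them with papers already ranked. The key estimate is that unlucky papers are rare in every part of the ranking, so these helpers are never overloaded.

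The construction also applies to pairwise games. Afshani et al. (2019) call the largest number of comparisons involving one item the *fragile complexity*, and note that sorting networks give $O(\log n)$ for sorting. With randomization, the networks of Leighton and Plaxton (1998) give about $7.44\log_2n$. In Section 4 we obtain the optimal leading constant for randomized sorting, which is 2.

## 2. Sequential Peer Grading

In this section we state our results and reduce them to a merging problem. There are $n$ papers with an unknown true order. A *mechanism with load $t$* repeatedly chooses a bundle of $k$ distinct papers and learns their true order. Its choices may depend on earlier answers and on private randomness, but in no run may a paper appear in more than $t$ bundles. It then outputs a ranking. Its *error* is the expected fraction of misordered pairs, maximized over the true order.

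A *peer-grading mechanism* has load $t=k$ and also satisfies the following constraints:

- every paper lies in exactly $k$ bundles,
- every student grades exactly one bundle, and
- no bundle contains the paper of its grader.

**Theorem 1** *There is an absolute constant $C$ such that for all $2\le k\le t$ and $n\ge2kt$, some mechanism with load $t$ has error at most*
$$(k!)^{-t/k}\,e^{C\sqrt{t\ln t}}.$$
*If moreover $n\le(k!)^{t/k}e^{-C\sqrt{t\ln t}}$, it outputs the true order with probability at least $1-e^{-t}$. For $t=k$, it can be taken to be a peer-grading mechanism.*

The counting bound on the other side is standard. We prove it in Subsection 2.1.

**Lemma 2** *If $n\ge12\,(k!)^{t/k}$, every mechanism with load $t$ has error at least $(k!)^{-t/k}/10$, and it recovers a uniformly random true order with probability at most $4^{-n}$.*

**Corollary 3** *For $k\ge2$ and $n\ge12\,k!$, the least error of a peer-grading mechanism lies between $1/(10\,k!)$ and $e^{C\sqrt{k\ln k}}/k!$.*

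To prove Theorem 1, we use the notation
$$\kappa=\frac{\ln k!}{k},\qquad L=21\sqrt{t\ln t},\qquad N_0=e^{\kappa t-2L},\qquad Z=t^{18}.$$
Note that $\frac12\ln2\le\kappa\le\ln k$. All implicit constants are absolute. We assume that $t$ is large, since bounded $t$ is covered by increasing $C$ and applying Lemma 4 below to the empty procedure.

The mechanism begins by shuffling the papers. We may therefore give them independent hidden *values* from any continuous distribution, with smaller values for better papers.

An event is *overwhelming* if it fails with probability at most $e^{-t^2+O(t\ln t)}$. An intersection of $e^{O(t\ln t)}$ such events is again overwhelming. Besides the usual Chernoff bounds, we use the following form. If $X_1,X_2,\ldots\in[0,b]$ and their successive conditional means sum to at most $\mu$, then
$$\Pr\Big[\sum_iX_i>2\mu+bt^2\Big]\le e^{-t^2}.\tag{1}$$
This follows from Markov's inequality and $e^x\le1+2x$ on $[0,1]$.

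We need four tools. The first lets us work with incomplete bundles, where a bundle of $j$ papers has $k-j$ *empty places*. The second is a standard use of the network of Batcher (1968). They are proved in Subsections 2.2 and 2.3.

**Lemma 4** *Let $n\ge2kt$. Suppose a procedure uses each paper at most $T$ times and leaves at most $En$ empty places in total, where $T+2E+2\le t$. Then it can be carried out by a mechanism with load $t$, and by a peer-grading mechanism if $t=k$.*

**Lemma 5** *A list in which every paper is within $D\ge2$ places of its correct position can be sorted by $O(\log^2D)$ layers of disjoint pairwise comparisons.*

The third tool locates a paper in a sorted list $A$ without concentrating the work on a few members of $A$. Cut $A$ into *zones* $1,\dots,q$, each consisting of between $Z$ and $2Z$ consecutive papers. For $x\notin A$, let $z(x)$ be the first zone containing a paper worse than $x$, or $q$ if there is none. A *label* of $x$ is either of the numbers $z(x)$ and $z(x)+1$. A paper of $A$ is labelled by its own zone. The following lemma is proved in Subsection 2.4.

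**Lemma 6** *Let $2\le b\le k$ and $h\le2t$, and suppose $z(x)$ lies in a known range of $b^h$ consecutive integers. A* base-$b$ search *finds a label of $x$ with at most $h+2$ bundles, each containing $x$ and at most $b-1$ papers of $A$. It uses an offset $\sigma$ chosen uniformly modulo $b^{2t}$. It requests at most one paper from each zone, and any paper of that zone will do. It makes a request to zone $z$ only if*
$$z\equiv\sigma\pmod{b^r}\quad\text{and}\quad|z-z(x)|\le b^{r+1}\qquad\text{for some }0\le r\le h.\tag{2}$$

Each zone serves its requests by using its papers in rotation, and each search has an independent offset. Suppose that all searches have depth at most $h$, and that the expected number of searched papers with any given value of $z(x)$ is at most $\rho$. Then (2) bounds the expected number of requests to a zone by
$$\sum_{r=0}^hb^{-r}(2b^{r+1}+1)\rho\le3b(h+1)\rho.\tag{3}$$

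The last tool is the main one, and Section 3 is devoted to it.

**Lemma 7** *Let $A$ and $S$ be disjoint sets with $a=|A|\le2N_0$ and $a/2\le|S|\le2a$. Suppose that the order of $A\cup S$ is uniformly random and the order of $A$ is known. There is a procedure that sorts $A\cup S$ with overwhelming probability and always obeys the following bounds.*

- *Each paper of $S$ is used at most $(\ln a+L)/\kappa+O(\log^2t)$ times.*
- *Each paper of $A$ is used $O(\log^2t)$ times.*
- *Apart from $O(a\log^2t)$ pairwise comparisons, its bundles have $O(a)$ empty places in total.*

We can now describe the mechanism. If $n\le t^{20}$, we sort by Lemma 5, pack up to $\lfloor k/2\rfloor$ comparisons of a layer into each bundle, and apply Lemma 4 with $T,E=O(\log^2t)$. Otherwise, let $N$ be the largest power of two not exceeding $\min\{n/t^{10},N_0\}$, and proceed as follows.

1. If $n\ge2N^3$, divide the papers into groups with sizes in $[N^3,2N^3)$. Otherwise use a single group. Each group has at least $t^{10}N$ papers.

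2. Divide each group into *small* lists of sizes $1,2,4,\dots,N/2$ and *large* lists with sizes in $[N,2N)$. One large list, called *central*, has size exactly $N$. Arrange the large lists in a balanced binary tree with the central list on top. Above it attach the small lists as a path, with sizes doubling downwards.

3. Going down from the list of size 1, apply Lemma 7 to every other list, with that list as $S$ and its parent as $A$.

4. Give each paper a *proxy* in the central list. To find it, follow the tree towards that list, each time moving to an immediate predecessor or successor in the next list.

5. If $n>t^{10}N_0$, order each group by proxies. Output all papers in order of their relative positions in their groups.

6. If $n\le t^{10}N_0$, there is only one group. Order the union $U$ of the large lists by proxies, and sort it by Lemma 5. Label each paper of a small list by a base-$k$ search in $U$ around its proxy. Arrange all papers by label and apply Lemma 5 again.

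We first check the accuracy. All events in this analysis are overwhelming within a given group, since a group has $e^{O(t\ln t)}$ papers. Take the values to be uniform on $[0,1]$. All calls of Lemma 7 succeed, and every list of size $s$ leaves no gap longer than $t^2/s$ in $[0,1]$. The tree has depth at most $t^2$. Hence a paper $x$ from a list of size $s$ differs in value from its proxy by at most
$$e_x=t^4/\min\{s,N\}.$$

Consider Step 5, where $N\ge N_0/2$. With a single group, $x$ and $y$ can be misordered only if their values differ by at most $e_x+e_y$, which has probability at most $2(e_x+e_y)$. The average of $e_x$ is $O(t^4/N)$, because each of the $\log_2N$ small lists contributes $t^4$ to the sum.

With several groups, the small lists hold at most an $N^{-2}$ fraction of the papers. For every other paper, its relative position is within $O(t^4/N)$ of its true relative rank in the group. That rank is within $1/N$ of its value, by Hoeffding's inequality. In both cases the error is therefore
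$$O(t^4/N)=e^{-\kappa t+O(\sqrt{t\ln t})}.$$

Next consider Step 6, where $t^{10}N\le n<2t^{10}N$. Every interval of length $\lambda\ge t^3/n$ contains at most $2\lambda n$ values. So the proxy order of $U$ displaces each paper by $O(t^{14})$ places, and Lemma 5 sorts $U$ in $O(\log^2t)$ layers.

A paper from a small list of size $s$ is within $2t^4n/s$ places of its proxy, which leaves at most $8N/s$ possible zones. Its search takes $\log_k(N/s)+O(1)$ bundles. Each value of $z(x)$ is shared by $O(ZN/n)=O(t^8)$ such papers, so by (3) and (1) no zone receives more than $Z$ requests. The arrangement by labels has displacement $O(Z)$, and Lemma 5 then produces the true order.

It remains to check the load. We abandon Step 6 if it is about to exceed the bounds just given, so that they hold in every run. Each list is a parent at most twice. Since $\log_k(N/s)\le\ln(N/s)/\kappa$, every paper is used at most
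$$T=\frac{\ln(2N)+L}{\kappa}+O(\log^2t)\le t-\frac L\kappa+O(\log^2t)$$
times.

To limit empty places, treat each level of the tree in two batches, first children and then second children. Calls in one batch involve disjoint papers. Run them in teams of $\lfloor k/2\rfloor$, letting one bundle serve the next pairwise comparison of every call in the team. A team spends $O(kN\log^2t)$ places in this way. For complete teams this is $O(\log^2t)$ per paper. A group has $O(t^2)$ incomplete teams, and their $O(t^3N\log^2t)$ places number fewer than its papers. The searches of Step 6 use $O(Ntk)\le n$ places, and the layers of Lemma 5 are packed as before.

Thus $E=O(\log^2t)$. As $L/\kappa\ge21\sqrt{t/\ln t}$, Lemma 4 applies. This proves Theorem 1.

### 2.1. Proof of Lemma 2

Let the true order be uniform, and fix the randomness of the mechanism. There are at most $nt/k$ bundles, and hence at most $e^{\kappa tn}$ transcripts. The probability of exact recovery is at most $e^{\kappa tn}/n!\le(e/12)^n\le4^{-n}$.

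Let $I$ be the expected number of misordered pairs. The true order is determined by the transcript together with its inversion table relative to the output. This table consists of $n$ nonnegative integers with expected sum $I$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\ln(1+\mu)$, so concavity gives
$$n\ln(n/e)\le\ln n!\le\kappa tn+n\big(1+\ln(1+I/n)\big).$$
The error is therefore at least $2I/n^2\ge2e^{-2-\kappa t}-2/n\ge e^{-\kappa t}/10$.

### 2.2. Proof of Lemma 4

Fill empty places with other papers and ignore what is learned about them. At any time, at least $n/2\ge k$ papers have served as fillers at most $2E$ times. Choosing among these keeps every load at most $T+2E+1\le t-1$.

Now let $t=k$. At least $n/k\ge2k$ students remain unused throughout, so each bundle can go to an unused student whose paper it does not contain. Suppose $r\ge2k$ students remain at the end. List each paper consecutively as many times as it still has to be graded, and deal these $rk$ entries cyclically into $r$ bundles. No bundle receives a paper twice. Each bundle excludes at most $k\le r/2$ students, and each student is excluded by at most $k$ bundles. Hall's theorem gives the required assignment.

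### 2.3. Proof of Lemma 5

Sort consecutive blocks of length $4D$ with Batcher's network, and repeat with the block boundaries shifted by $2D$. To see that this works, fix $r$, and mark the $r$ best papers 0 and the others 1. Positions up to $r-D$ hold 0, positions after $r+D$ hold 1, and sorting a block preserves this. The positions in between lie in one block of one of the two passes. So the marks end up sorted for every $r$.

### 2.4. Proof of Lemma 6

To *probe* a zone is to compare $x$ with one of its papers. Probes outside $1,\dots,q$ are answered for free, with $x$ worse than zones $z\le0$ and better than zones $z>q$.

Probe the unique $g\equiv\sigma\pmod{b^h}$ in the known range. If $x$ is worse, also probe $g+b^h$. This places $x$ between two zones that are congruent to $\sigma$ modulo $b^h$ and are $b^h$ apart. For $r=h-1,\dots,0$, use one bundle to probe the $b-1$ zones strictly inside the current interval that are congruent to $\sigma$ modulo $b^r$.

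The current interval, including its ends, always contains $z(x)$, which gives (2). The final interval has length 1, and its upper end is a label.

## 3. Merging with Heaps

In this section we prove Lemma 7. We show that its bounds hold with overwhelming probability, and enforce them by stopping any run that is about to exceed one. If $a\le t^{30}$, Lemma 5 suffices, so assume $a>t^{30}$.

Write $\mathrm{Exp}(m)$ for the exponential distribution of rate $m$. Rényi's representation says that the successive gaps in a sorted sample of $k$ independent $\mathrm{Exp}(m)$ variables, starting from zero, are independent exponentials of rates $km,(k-1)m,\dots,m$. So once a paper's predecessor in its bundle has been located, the paper again has a shifted exponential distribution, with its rate multiplied by one of $k,\dots,1$. We repeat this step while sweeping from the best papers to the worst.

To keep the sweep away from the thin upper tail, we add imaginary papers. Put
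$$P=t^6,\qquad B=Z/P=t^{12},\qquad Q=t^3.$$
Choose a multiple $\nu$ of $P$ between $(1+1/t)|S|$ and $(1+2/t)|S|$. Add $\nu-|S|$ imaginary papers, ordered at random and worse than all real ones. They occupy empty places in bundles, and we supply their comparisons ourselves. Shuffle the resulting $\nu$ *items* and split them into $P$ batches of size $\nu_0=\nu/P$.

Define $Y$ by $1-e^{-Y}=|S|/\nu$. We analyze the experiment in which the items have independent $\mathrm{Exp}(1)$ values, those above $Y$ are imaginary, and the papers of $A$ have $\mathrm{Exp}(1)$ values conditioned on being at most $Y$. The actual experiment is obtained by conditioning on there being exactly $|S|$ real items. This is the most likely count, so it has probability at least $1/(\nu+1)$. Overwhelming events therefore remain overwhelming.

Cut $A$ into $q$ zones. Let $v_0=0$, let $v_i$ be the largest value in zone $i$ for $1\le i<q$, and let $v_q=v_{q+1}=Y$. With overwhelming probability, each interval $(v_{i-1},v_i]$ with $i\le q$ has mass between $Z/(2a)$ and $4Z/a$ under the distribution of $A$'s values. That distribution has density between $1/(2t)$ and 2, so
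$$w:=\frac{Z}{4a}\le v_i-v_{i-1}\le\frac{8tZ}{a}=:\Delta.\tag{4}$$
Fix such values for $A$. Each of these intervals contains $O(B)$ items of a given batch, both in expectation and with overwhelming probability. Set $m^*=1/(t^{10}\Delta)$, so that $1\le m^*\le a/k$.

The batches are processed one after another. Within a batch we maintain a forest of *heaps*, which are rooted trees in which each parent is better than its children. A root is *free* if it has no label yet. Each item has an *age* $s$ and a *weight* $m$, and the pair $(s,m)$ is its *type*. Initially every item is a free root of type $(0,1)$. We call an item

- *ripe* if $m\ge m^*$, and
- *late* if $\ln m<\kappa s-L$.

The sweep has stages $i=1,\dots,q$. In stage $i$, write $u=v_{i-1}$ and $v=v_{i+1}$. It uses two operations.

To *link* $k$ free roots of the same type $(s,m)$, grade them together, and make each one except the best a child of its immediate predecessor. The $j$-th worst receives the type
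$$\big(s+1,\;m\,e^{\lfloor Q\ln j\rfloor/Q}\big).\tag{5}$$

To *locate* a real free root of weight $m$, guess that its value lies in $(u,u+t^2/m]$. By (4), this leaves at most $\lceil t^2/(mw)\rceil$ zones. Apply Lemma 6 with the least possible $h$, in base 2 if the root is ripe and in base $k$ otherwise. We call the latter search a *rescue*. An imaginary root receives the label $\infty$ at no cost. In the analysis, a real root for which the guess is wrong is given a correct label for free. We will see that, with overwhelming probability, this never happens.

Stage $i$ repeatedly performs the first applicable step below, and ends when none applies. All choices are made by item index.

1. Delete a root whose label is at most $i+1$. Its children become free roots.
2. Locate a free root that is ripe or late.
3. Link $k$ free roots of the same type.
4. If free roots remain, locate all of them. We call this a *flush*.

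We record some deterministic facts. When a stage ends, all roots have labels. So at the start of stage $i>1$, each remaining item lies in a heap whose root has label at least $i+1$, and has value above $u$. Consequently,
$$\text{every item deleted in stage $i$ has its value in }(u,v].\tag{6}$$
After stage $q$ only imaginary items remain, so every real item has received a label.

The subtree of an item changes only when that item is linked. By induction from (5), an item of type $(s,m)$ has a subtree of size between $m$ and $me^{s/Q}$. Ripe and late items are never linked, and weights never decrease. Hence
$$m\le km^*\le a,\qquad s\le\frac{\ln m+L}{\kappa}+1\le t.\tag{7}$$
Since $Q\ln m$ is an integer, at most $t^6$ types occur.

The *history* at a given moment consists of everything about earlier batches, the outcomes of all links so far, and the values and searches of all items located so far. The next lemma shows that free roots are nearly exponential given the history. We prove it in Subsection 3.1.

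**Lemma 8** *Condition on the history at any step of stage $i$.*

*(a) For any set of at most $k$ free roots of the same type $(s,m)$, the joint density of their values is at most $1+O(1/t)$ times that of independent variables $u+\mathrm{Exp}(m)$.*

*(b) If the step is a flush, it ends the stage with probability at least $1/2$.*

A rescue uses up to $k-1$ papers of $A$ in each bundle, so rescues must be rare near every zone. This is the content of the following lemma, proved in Subsection 3.2.

**Lemma 9** *Given the earlier batches, for every zone $z$, the expected number of rescued items $x$ in a batch with $z(x)=z$ is $O(B/t^4)$.*

We now verify the bounds of Lemma 7. By Lemma 8(a), each guess is wrong with probability at most $2e^{-t^2}$. So with overwhelming probability all guesses are right.

For a ripe item, $t^2/(mw)\le32t^{13}$, so its search takes $O(\log t)$ pairwise comparisons. By (7), it was previously linked at most $(\ln a+L)/\kappa+1$ times. For a rescued item, $t^2/(mw)\le a/m$. Its links and its search together use it at most
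$$\frac{\ln m+L}{\kappa}+1+\log_k\frac am+3\le\frac{\ln a+L}{\kappa}+4$$
times.

Next fix a zone of $A$. By (3) and Lemma 9, the expected number of requests it receives from one batch, given the earlier batches, is
$$O(B\log t)+O(kt\cdot B/t^4)=O(B\log t).$$
We also need a crude upper bound for each batch. Draw an offset for each item and each of the two bases in advance, and condition on values with $O(B)$ items per zone. The number of requests is at most the number of item–base pairs satisfying (2) with $h=2t$. This is a sum of independent indicators with mean $O(t^2B)$, so it is at most $t^3B$ with overwhelming probability.

Truncate each batch's count at $t^3B=Z/t^3$, and apply (1) across the $P$ batches. With overwhelming probability, every zone receives $O(Z\log t)$ requests in all. Each paper of $A$ is then used $O(\log t)$ times.

Now arrange $A\cup S$ by label. Papers whose labels differ by at least 2 are correctly ordered, and each label is held by $O(Z)$ papers. Lemma 5 finishes the sorting with $O(\log^2t)$ comparisons per paper.

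Finally, we count empty places outside the pairwise comparisons. There are at most $2|S|/t$ imaginary items, each linked at most $t$ times, so links have at most $2|S|$ empty places. Lemma 9 and (1), with $b=\nu_0$, show that there are $O(a/t^4)$ rescues with overwhelming probability. Each uses $O(tk)$ places. This proves Lemma 7.

### 3.1. Proof of Lemma 8

Consider a collection of heaps with free roots and total size $M$. Let $\pi$ be the product $\mathrm{Exp}(1)$ measure on their values. For $c\ge0$, let $\Omega_c$ be the set of value vectors that respect these heaps and have all coordinates above $c$. Translation gives
$$\pi(\Omega_c)=e^{-cM}\pi(\Omega_0).$$

The outcome of a link is equivalent to the parent–child inequalities it creates. An edge disappears only when its parent is deleted, and only roots are located. Therefore the history restricts our $M$ values in just two ways. They respect the present heaps, and each exceeds the values of its deleted former parents.

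By (6), all those former parents have values at most $v$. Also, every remaining item has value above $u$. So the conditional law is $\pi(\cdot\mid\Omega)$ for a set $\Omega$ with
$$\Omega_v\subseteq\Omega\subseteq\Omega_u.$$
Since $v-u\le2\Delta$, its density is at most $e^{2\Delta M}$ times that of $\pi(\cdot\mid\Omega_u)$, and it gives $\Omega_v$ probability at least $e^{-2\Delta M}$.

For (a), we have $M\le2k^2m^*$, so $e^{2\Delta M}=1+O(t^{-8})$. The minimum of an i.i.d. sample is independent of the sample's relative order. Thus under $\pi(\cdot\mid\Omega_u)$ the roots are independent, and the root of a heap of size $m'$ has law $u+\mathrm{Exp}(m')$. As $m\le m'\le me^{t/Q}$, its density is at most $e^{t/Q}$ times that of $u+\mathrm{Exp}(m)$. The product of these factors is at most $e^{kt/Q}\le e^{1/t}$.

For (b), a flush involves fewer than $k$ roots of each type, and none is ripe. Hence $M\le2t^7m^*$. With probability at least $e^{-4/t^3}\ge1/2$, all these roots have values above $v$. Their labels then exceed $i+1$, and the stage ends.

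### 3.2. Proof of Lemma 9

A rescued item is either flushed or late. For each kind, we bound the expected number of items per unit length of the value axis, and then multiply by the maximum zone length $\Delta$.

First consider flushed items of a fixed type $(s,m)$. By Lemma 8(b), each stage has at most two flushes in expectation. Each flush has fewer than $k$ roots of this type. By Lemma 8(a), their expected density at a value $y$ is at most
$$O(k)\sum_{i:\,v_{i-1}<y}me^{-m(y-v_{i-1})}\le O(k)\,\frac{m}{1-e^{-mw}}=O(k/w),$$
where we used (4) and $mw\le1$. Summing over the types gives $O(t^6k\Delta/w)=O(t^8)=O(B/t^4)$ flushed items per zone.

For late items, we compare the evolution of types with a random walk that applies (5) with independent uniform $J_1,J_2,\ldots\in\{1,\dots,k\}$. Note that $\mathrm E[\ln J_1]=\kappa$. The variable $X=\ln(k/J_1)$ is nonnegative and satisfies $\Pr[X\ge x]\le e^{-x}$. Thus $\mathrm E[X^2e^{X/2}]\le16$, and for $0\le\theta\le1/2$,
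$$\mathrm E[e^{\theta X}]\le1+\theta\,\mathrm E[X]+8\theta^2\le e^{\theta\mathrm E[X]+8\theta^2}.$$
Rounding in (5) loses at most $t/Q\le1$ in $\ln m$. Taking $\theta=(L-1)/(16t)$, the probability that the walk is late at a given age $s\le t$ is at most
$$\Pr\Big[\sum_{r=1}^s\ln J_r<\kappa s-L+1\Big]\le e^{-(L-1)^2/(32t)}\le t^{-12}.\tag{8}$$
The same bound holds if an initial segment of the $J_r$ is replaced by $k$'s, since this only increases the weight.

To turn (8) into a local bound, define the *birth value* of a free root as the value of its most recently deleted parent, or 0 if it never had one. No root stays free from one stage to the next. So by (6), the birth value of a free root always lies in $[u,u+2\Delta]$.

For a type $\tau$, let $\mu_\tau$ be the expected counting measure of the birth values of the items that become free roots of type $\tau$. Each item is counted at most once for each type. Consider a link of type $\tau=(s,m)$ whose members have birth values $\beta_1,\dots,\beta_k$. Write $\tau_j$ for the type in (5).

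The best member stays free and keeps its birth value. By Lemma 8(a), each member is the best with probability at most $(1+O(1/t))/k$. Over all links of type $\tau$, the contribution to $\mu_{\tau_k}$ is therefore at most
$$\frac{1+O(1/t)}{k}\,\mu_\tau.\tag{9}$$

For $j<k$, the next birth value of the $j$-th worst member, if it becomes free again, is the value of its predecessor in the link. By Lemma 8(a) and Rényi's representation, this value has conditional density at most $(1+O(1/t))\varphi(y-u)$. Here $\varphi$ is the density of a sum of independent exponentials of rates $km,\dots,(j+1)m$. It is log-concave, hence unimodal, and it is bounded by $km$. The function
$$\psi(d)=\sup_{0\le\xi\le2\Delta}\varphi(d+\xi)$$
therefore satisfies $\psi\le km$ and $\int\psi\le1+2\Delta km=1+O(1/t)$. Moreover,
$$\varphi(y-u)\le\frac1k\sum_{r=1}^k\psi(y-\beta_r).$$
Summing over links, the contribution to $\mu_{\tau_j}$ has density at most
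$$\frac{1+O(1/t)}{k}\,(\mu_\tau*\psi).\tag{10}$$

Let $\tau^{(r)}$ be the type reached by being the best in each of the first $r$ links, and let $c=1+O(1/t)$ be large enough to absorb the factors above. By (9) and (10), each $\mu_\tau$ has a density, except that $\mu_{\tau^{(r)}}$ may also have an atom at 0 of mass at most $\nu_0(c/k)^r$. The weight of $\tau^{(r)}$ is at most $k^r$, so this atom contributes at most $c^rk\nu_0$ to the convolution in (10).

Let $\rho(\tau)$ be the supremum of the density of $\mu_\tau$. For a type $\tau'$ of age $s+1$, we have shown that
$$\rho(\tau')\le\frac ck\sum_{(\tau,j):\,\tau_j=\tau'}\Big(\rho(\tau)+c^sk\nu_0\,\mathbf 1[\tau=\tau^{(s)}]\Big).$$
Let $p_r(\tau)$ be the probability that the random walk started from $\tau^{(r)}$ visits $\tau$. Induction on the age $s$ of $\tau$ gives
$$\rho(\tau)\le c^sk\nu_0\sum_{r<s}p_r(\tau).$$
Since $c^t=O(1)$, summing over $r<s\le t$ and using (8) yields
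$$\sum_{\tau\text{ late}}\rho(\tau)=O(k\nu_0\cdot t^2\cdot t^{-12})=O(\nu_0/t^9).$$

It remains to pass from birth values to values. By Lemma 8(a), a free root of weight $m$ and birth value $\beta$ has conditional density at most $2\psi(y-\beta)$, where $\psi$ is now formed from the $\mathrm{Exp}(m)$ density. Here $\int\psi\le1+2\Delta m\le2$. So the values of late roots also have expected density $O(\nu_0/t^9)$. Since $\nu_0\Delta=O(tB)$, a zone contains $O(B/t^8)$ of them in expectation. Together with the bound for flushed items, this proves the lemma.

## 4. Pairwise Tournaments

We finally take $k=2$. A bundle is now a game between two players, which the stronger player always wins, and the load is the largest number of games played by anyone. Here $(k!)^{t/k}=2^{t/2}$, so Theorem 1 and Lemma 2 give the following.

**Corollary 10** *With at most $t\ge2$ noiseless games per player and $n\ge12\cdot2^{t/2}$ players, the optimal error is $2^{-t/2+O(\sqrt{t\log t})}$. For large $n$, a randomized mechanism finds the entire ranking with probability at least $1-n^{-2}$ using at most*
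$$2\log_2n+O\big(\sqrt{\log n\,\log\log n}\big)$$
*games per player. Any mechanism that finds it with probability at least $1/2$ needs load at least $2\log_2n-O(1)$.*

These bounds concern the number of games per player and do not limit the number of parallel rounds. The square-root term, here and in Corollary 3, comes from the fluctuations of the walk in (8). We do not know whether it is necessary.
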